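# A Short Proof of a Corrected Regret Bound for LinUCRL

Claude

*Autonomous unpublished manuscript*

## Abstract

When recommendations affect a user's later preferences, a learner has to plan as well as estimate. Warlop, Lazaric and Mary proposed LinUCRL for this problem and stated a regret bound independent of the number of states. We show that their theorem is false as printed: the algorithm can suffer linear regret with two actions and no noise. We then change only the rule that ends an episode, and give a short, self-contained proof of a corrected bound. The proof uses no elliptical potential lemma, no comparison between old and current confidence widths, and no clipping or discounting. The corrected bound has a smaller leading constant and one additional logarithmic term. It implies the printed inequality for all large horizons, and for every horizon $T\ge K$ under a simple tuning condition. Finally, we show that no algorithm satisfies the printed inequality for all parameter values.

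## 1 Introduction

Consider a viewer who enjoys two genres but dislikes seeing the same one twice in a row. A good recommender alternates between them. A recommender that is still learning will sometimes test a repetition, and it must then decide how long the test should last.

LinUCRL [10] treats such problems as deterministic Markov decision processes (MDPs) with linear rewards. It computes an optimistic policy and follows it until the play count of some action doubles. Theorem 1 of [10] asserts that the resulting regret is $O(\sqrt T\log T)$. However, a genre may have been shown a million times and almost never repeated. A test of repetition then lasts a million steps.

In this paper we look for the simplest proof of that theorem. **The printed statement is false, so what we prove is a corrected version.** Apart from the conventions fixed in Sec. 2 and an explicit failure probability, there are two changes.

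1. Episodes end when a determinant, multiplied by the time, doubles. The original rule can give linear regret (Prop. 3).
2. The bound has an additional logarithmic term (Thm. 1). This term can be dropped under either of two conditions, which recovers the printed inequality with its exact constants (Cor. 2). No algorithm allows it to be dropped unconditionally (Prop. 4).

The model, the estimator, the confidence radius and the optimistic planning step are those of [10].

**Related Work.** The argument in [10] combines the analysis of UCRL2 [8] with that of linear bandits [1]. We know of no earlier report of its failure. Linear bandits with memory were later treated by block methods in [5, 2]. The closest results are those of Liu and Jia [9] and of Hosseini, Abbasi-Yadkori and Vakili [7]. Both combine planning over action histories with the determinant doubling of [1], and both obtain a $\sqrt T$ term plus an additive memory cost. The form of our bound and the idea behind the repair are therefore known. Both papers clip the optimistic rewards and bound the span of a value function, discounted in [9] and finite-horizon in [7].

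The individual tools in our proof are also known. Sums of frozen variances are used to end batches in [4]. Zhou [11] uses the inequality $1+\operatorname{tr}A\le\det(I+A)$ to analyze such a rule in private linear bandits; we apply it to a determinant rule. The bound on bias differences by gain times travel time appears in [3]. The confidence intervals come from the method of mixtures [6, 1]. Our contributions are the short argument assembled from these tools and the two counterexamples.

## 2 Problem Formulation

There are $K\ge2$ actions, a window $w\ge1$ and a degree $d\ge0$. The state at time $t\ge1$ is $s_t=(a_{t-1},\dots,a_{t-w})$, with $s_1$ arbitrary. The transition $f(s,a)$ inserts $a$ and forgets the oldest action. In particular, *any state leads to any state in exactly $w$ steps*. The recency, the context and the mean reward are

$$\rho(s_t,a)=\sum_{\tau=1}^w\frac{\mathbb 1\{a_{t-\tau}=a\}}{\tau},\qquad x_{s,a}=\big(1,\rho(s,a),\dots,\rho(s,a)^d\big),\qquad r(s,a)=x_{s,a}^{\mathsf T}\theta_a^*.$$

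The learner observes $r_t=r(s_t,a_t)+\varepsilon_t$. Given the past and $a_t$, the noise satisfies $\mathbb E\,e^{u\varepsilon_t}\le e^{u^2R^2/2}$ for all real $u$. The constant $R>0$ and bounds $\|\theta_a^*\|_2\le B$ and $\|x_{s,a}\|_2\le L$ are known. We write $x_t=x_{s_t,a_t}$ and $\|x\|_M^2=x^{\mathsf T}Mx$, and $\log$ is the natural logarithm.

Let $\eta^*$ be the largest long-run average of $r$ along an action sequence. The regret is

$$\Delta(T)=\sum_{t=1}^T\big(\eta^*-r(s_t,a_t)\big).$$

Two conventions need attention.

- One may take $L^2=\sum_{j=0}^d(1+\log w)^{2j}$. The constant $L_w^2$ of [10] is meant to be such a bound, but it is printed with exponent $j$ instead of $2j$, which is already too small for $w=2$, $d=1$. We use $L$ in its place.
- Let $\kappa=\eta^*-\min_{s,a}r(s,a)$ be the largest one-step regret. The proof in [10] charges at most $w$ for $w$ steps, so it implicitly normalizes the rewards. We keep $\kappa$ explicit. For mean rewards in $[0,1]$ we have $\kappa\le1$.

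## 3 LinUCRL with Determinant Doubling

**The Learning Algorithm.** Fix $\lambda,\alpha>0$, and let $T_{t,a}$ be the number of plays of $a$ before time $t$. As in [10], define

$$V_{t,a}=\lambda I+\sum_{\tau<t:\,a_\tau=a}x_\tau x_\tau^{\mathsf T},\qquad \widehat\theta_{t,a}=V_{t,a}^{-1}\sum_{\tau<t:\,a_\tau=a}r_\tau x_\tau,$$

$$c_{t,a}=R\sqrt{(d+1)\log\Big(Kt^\alpha\Big(1+\frac{T_{t,a}L^2}{\lambda}\Big)\Big)}+\sqrt\lambda B,\qquad \widetilde r_t(s,a)=x_{s,a}^{\mathsf T}\widehat\theta_{t,a}+c_{t,a}\|x_{s,a}\|_{V_{t,a}^{-1}}.$$

To plan for a reward $\widetilde r$, the algorithm solves the optimality equation

$$g+h(s)=\max_a\big[\widetilde r(s,a)+h(f(s,a))\big]\qquad\text{for all }s. \tag{1}$$

We call a maximizing action *$h$-greedy*. Eq. 1 is the equation targeted by value iteration in [10], and like the analysis there we treat planning as exact.

A solution always exists. Let $g$ be the largest mean of $\widetilde r$ on a cycle, let $s_0$ lie on such a cycle, and let $h(s)$ be the largest total of $\widetilde r-g$ on a nonempty walk from $s$ to $s_0$. No cycle has a positive total, so $h$ is finite and $h(s_0)=0$. Splitting off the first step gives Eq. 1.

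The new stopping rule uses

$$D_t=\prod_{a=1}^K\det(V_{t,a}/\lambda),$$

which is nondecreasing in $t$, with $D_1=1$.

---

**Algorithm 1** LinUCRL with determinant doubling.

Set $t=1$. For episodes $k=1,2,\dots$:

1. Set $t_k=t$ and solve Eq. 1 for $\widetilde r=\widetilde r_{t_k}$.
2. While $tD_t<2t_kD_{t_k}$: play an $h$-greedy action, observe $r_t$, and increase $t$ by one.

---

The original algorithm differs only in the loop test. It uses *count doubling*: episode $k$ ends once some action $a$ has been played $\max\{1,T_{t_k,a}\}$ times in it. (This is the UCRL2 rule described in the text and the proof of [10]. The inequality in the pseudocode there is reversed.)

**Theoretical Analysis.** For a horizon $T$, put

$$\Gamma=K(d+1)\log\Big(1+\frac{TL^2}{\lambda(d+1)}\Big),\qquad c_{\max}=\max_{t\le T,\,a}c_{t,a}.$$

In this notation, Theorem 1 of [10] asserts that

$$\Delta(T)\le Kw\log_2\Big(\frac{8T}{K}\Big)+2c_{\max}\sqrt{2T\Gamma}. \tag{2}$$

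That statement gives no probability, and its proof works on the event that the confidence intervals hold. To make this precise, call a time $t$ *valid* if

$$\big|x_{s,a}^{\mathsf T}(\widehat\theta_{t,a}-\theta_a^*)\big|\le c_{t,a}\|x_{s,a}\|_{V_{t,a}^{-1}}\qquad\text{for all }s,a. \tag{3}$$

Let $F_T$ be the number of steps up to $T$ whose episode began at an invalid time. Thus $F_T=0$ when the confidence intervals hold.

**Theorem 1.** *For every $T\ge1$, every run of Alg. 1 satisfies*

$$\Delta(T)\le\kappa F_T+\kappa(w+1)\Big(\log_2(2T)+\frac{\Gamma}{\log2}\Big)+2c_{\max}\sqrt{\frac{T\Gamma}{\log 2}}. \tag{4}$$

*Moreover, for each real $n\ge1$, with probability at least $1-K(Kn^\alpha)^{-(d+1)/2}$ we have $F_T<2n$ for all $T$.*

The proof is in App. A. For $d\ge1$ the stated probability is at least $1-n^{-\alpha}$. If also $\alpha\ge2$, integrating this tail gives $\mathbb E F_T\le4$.

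The bound has the features claimed in [10]. It does not involve the number of states, and, apart from $L$, the window enters only through a term logarithmic in $T$. The leading constant is $2/\sqrt{\log2}\approx2.40$ instead of $2\sqrt2\approx2.83$. This saving pays for the additional term in the following cases (App. B).

**Corollary 2.** *Let $\kappa\le1$ and $T\ge K$, and suppose that*

$$\text{(i)}\ \ c_{\max}^2\ge3w\qquad\text{or}\qquad\text{(ii)}\ \ c_{\max}^2T\ge16(w+1)^2\Gamma.$$

*Then Alg. 1 satisfies Eq. 2 whenever the confidence intervals hold, and more generally whenever $F_T\le c_{\max}\sqrt{T\Gamma}/16$.*

Condition (i) holds at every horizon if $\lambda B^2\ge3w$. Condition (ii) holds for all large $T$ under any tuning. For $d\ge1$, it is enough that $T\ge16K(w+1)^2/R^2$. With the other parameters fixed, Thm. 1 shows that the requirement on $F_T$ fails with probability $O(T^{-\alpha(d+1)/4})$.

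Table 1 shows where the proof is simpler. The usual route converts the widths frozen at the start of an episode into current widths, and then sums those with the elliptical potential lemma. Both steps can be skipped: as long as the determinant has not doubled, the frozen squared widths sum to less than one. Clipping can also be skipped, because the cost of changing policy needs only a *lower* bound on $\widetilde r$, which optimism supplies.

| Step | Argument of [10] | Analysis of [9] | App. A |
|---|---|---|---|
| Sum of widths | Elliptical potential lemma, with a gap (Sec. 4) | Width comparison, then elliptical potential lemma | $1+\operatorname{tr}A\le\det(I+A)$ |
| Cost of a new policy | Informal argument about cycles | Clipping, discount $1-1/T$, span lemma, regret decomposition | One telescoped inequality |
| Number of episodes | Counting argument cited from [8] | Determinant doubling | Determinant doubling |
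| Confidence intervals | Cited from [1] | Cited from [1] | Proved directly |

Table 1: Ingredients of the three analyses.

## 4 Counterexamples

We now show that both the algorithm and the bound had to change. The two examples have rewards in $\{0,1\}$, and neither depends on the misprint in $L_w$. The proofs are in App. C.

**Count doubling.** The proof in [10] sums the widths $\|x_t\|_{V_{t,a_t}^{-1}}$, whereas the policy was computed with the larger widths $\|x_t\|_{V_{t_k,a_t}^{-1}}$. Count doubling does not make the two comparable, since the earlier plays of an action may have used other contexts. The viewer from the introduction shows that this gap cannot be filled.

**Proposition 3.** *Let $K=2$, $w=d=1$, $\theta_1^*=\theta_2^*=(1,-1)$ and $\varepsilon_t=0$. For any $\lambda,\alpha,R>0$, any $B,L\ge\sqrt2$ and any deterministic tie-breaking, LinUCRL with count doubling has $\Delta(T)\ge(T-4)/3$ for infinitely many $T$.*

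The right side of Eq. 2 is $O(\sqrt T\log T)$. Since the run is deterministic, Eq. 2 fails whether it is read in expectation or with high probability.

**The lower-order term.** As $R$ and $\lambda$ tend to zero, Eq. 2 leaves too little room to learn $K(d+1)$ coefficients. A standard needle-in-a-haystack argument makes this precise. A related lower bound for general memory maps is given in [9].

**Proposition 4.** *There are parameters, with $\alpha=1$ and $T\ge K$, for which every learning algorithm violates Eq. 2 with probability at least $1/2$ on some instance.*

## 5 Conclusion

The regret theorem for LinUCRL fails as printed because of its stopping rule. With determinant doubling, a corrected bound follows from one supermartingale, one telescoping sum and one determinant inequality. The printed inequality is recovered under either condition of Cor. 2, and some condition is necessary. The example in Prop. 4 uses a small $\lambda$, which the printed theorem allows. We have not determined whether an assumption such as $\lambda\ge L^2$ could replace the conditions of Cor. 2.

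## A Proof of Theorem 1

The only probabilistic result we quote is Ville's inequality: a nonnegative supermartingale with $M_1=1$ satisfies $\mathbb P(\sup_tM_t\ge y)\le1/y$ for every $y>0$. We also use the AM–GM inequality for eigenvalues, which gives

$$\det(V_{t,a}/\lambda)\le\Big(1+\frac{T_{t,a}L^2}{\lambda(d+1)}\Big)^{d+1},\qquad\text{and hence}\qquad D_T\le e^\Gamma. \tag{5}$$

We first treat the confidence intervals, following [6, 1], and then the cost of planning.

**Proposition 5.** *With probability at least $1-K(Kn^\alpha)^{-(d+1)/2}$, every time $t\ge n$ is valid.*

*Proof.* Fix $a$, and write $V_t=V_{t,a}$ and $Z_t=R^{-1}\sum_{\tau<t:\,a_\tau=a}\varepsilon_\tau x_\tau$. For each $u\in\mathbb R^{d+1}$, the noise assumption makes $\exp\big(u^{\mathsf T}Z_t-\frac12u^{\mathsf T}(V_t-\lambda I)u\big)$ a supermartingale starting at $1$. Averaging over $u\sim\mathcal N(0,I/\lambda)$ and completing the square gives the supermartingale

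$$M_t=\det(V_t/\lambda)^{-1/2}\exp\big(\tfrac12\|Z_t\|_{V_t^{-1}}^2\big).$$

Let $y=(Kn^\alpha)^{(d+1)/2}$. Outside an event of probability at most $1/y$, we have $M_t<y$ for all $t$. By Eq. 5, for $t\ge n$ this gives

$$\|Z_t\|_{V_t^{-1}}^2\le(d+1)\log\big(Kt^\alpha(1+T_{t,a}L^2/\lambda)\big).$$

Now $\widehat\theta_{t,a}-\theta_a^*=V_t^{-1}(RZ_t-\lambda\theta_a^*)$ and $\|\lambda\theta_a^*\|_{V_t^{-1}}\le\sqrt\lambda B$. Cauchy–Schwarz therefore gives Eq. 3 for the action $a$. A union bound over the actions finishes the proof. $\square$

**Proposition 6.** *Let $\widetilde r\ge r$, and let $(g,h)$ solve Eq. 1. Along any walk of $h$-greedy steps, $\sum(\eta^*-\widetilde r)\le\kappa w$.*

*Proof.* Subtracting $\min r$ from $r$, $\widetilde r$, $\eta^*$ and $g$, we may assume that $\widetilde r\ge r\ge0$ and $\kappa=\eta^*$. On any walk of $j$ steps from $s$ to $s'$, Eq. 1 telescopes to

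$$\sum\widetilde r\le jg+h(s)-h(s'),$$

with equality if the walk is $h$-greedy. Applied to long walks, this gives $g\ge\eta^*$. Applied to a $w$-step walk from $s$ to $s'$, it gives $h(s)-h(s')\ge-wg$ for all $s,s'$. An $h$-greedy walk of $j$ steps therefore has

$$\sum\widetilde r\ge\max\{0,(j-w)g\}\ge(j-w)\eta^*.\qquad\square$$

*Proof of Thm. 1.* Suppose that $m$ episodes begin by time $T$. The stopping rule and Eq. 5 give $2^{m-1}\le t_mD_{t_m}\le Te^\Gamma$, so

$$m\le\log_2(2T)+\Gamma/\log2. \tag{6}$$

Let $e_k$ be the last step of episode $k$ up to time $T$, and let $I_k=\{t_k,\dots,e_k-1\}$ be the steps before it. For $t\in I_k$ put $b_t=\|x_t\|_{V_{t_k,a_t}^{-1}}$. Let $A_k$ be the block-diagonal matrix with blocks

$$V_{t_k,a}^{-1/2}\,(V_{e_k,a}-V_{t_k,a})\,V_{t_k,a}^{-1/2},\qquad a=1,\dots,K.$$

Its eigenvalues $\mu_i$ are nonnegative, so $1+\sum_i\mu_i\le\prod_i(1+\mu_i)$. Thus

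$$1+\sum_{t\in I_k}b_t^2=1+\operatorname{tr}A_k\le\det(I+A_k)=\frac{D_{e_k}}{D_{t_k}}<2,$$

where the last inequality holds because the loop test succeeded at time $e_k$. Since $z-1\le\log_2z$ on $[1,2]$ and $D_t$ is nondecreasing,

$$\sum_{k=1}^m\sum_{t\in I_k}b_t^2\le\sum_{k=1}^m\log_2\frac{D_{e_k}}{D_{t_k}}\le\log_2D_T\le\frac{\Gamma}{\log2}. \tag{7}$$

Suppose that $t_k$ is valid. Then $\widetilde r_{t_k}\ge r$ everywhere, and $\widetilde r_{t_k}(s_t,a_t)-r(s_t,a_t)\le2c_{\max}b_t$ for $t\in I_k$. Apply Prop. 6 to $I_k$ and charge $\kappa$ for the step $e_k$. The regret of the episode is then at most $\kappa(w+1)+2c_{\max}\sum_{t\in I_k}b_t$. The other episodes cost at most $\kappa F_T$ in total. By Cauchy–Schwarz,

$$\Delta(T)\le\kappa F_T+\kappa(w+1)m+2c_{\max}\Big(T\sum_{k=1}^m\sum_{t\in I_k}b_t^2\Big)^{1/2}.$$

Inserting Eqs. 6 and 7 gives Eq. 4.

Finally, $t_{k+1}\le2t_k$ because $D_t$ is nondecreasing. On the event of Prop. 5, an episode with an invalid start begins before time $n$, so all its steps precede time $2n$. Hence $F_T<2n$ for all $T$. $\square$

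## B Proof of Corollary 2

Put $U=c_{\max}\sqrt{T\Gamma}$, so that the second term of Eq. 2 is $\sqrt8\,U$.

Suppose that (ii) holds, that is, $(w+1)\Gamma\le U/4$. The function $z\mapsto z\log_2(8T/z)$ increases on $[2,T]$, so

$$(w+1)\log_2(2T)\le2w\log_2(4T)\le Kw\log_2(8T/K).$$

The remaining terms of Eq. 4 sum to at most

$$\Big(\frac1{16}+\frac1{4\log2}+\frac2{\sqrt{\log2}}\Big)U<2.827\,U<\sqrt8\,U.$$

Suppose instead that (i) holds and (ii) fails. Then $c_{\max}^4\ge9w^2\ge2(w+1)^2$, so

$$c_{\max}^2T<16(w+1)^2\Gamma\le8c_{\max}^4\Gamma.$$

This gives $T<\sqrt8\,U$, and Eq. 2 follows from $\Delta(T)\le T$. $\square$

We also check the sufficient conditions given for (ii). It holds for large $T$ because $c_{\max}^2\ge R^2\log K$ and $\Gamma=O(\log T)$. If $d\ge1$ and $T\ge2$, some action has $KT_{T,a}\ge T-1\ge T/(d+1)$. Hence $c_{\max}^2\ge R^2\Gamma/K$, and $T\ge16K(w+1)^2/R^2$ implies (ii).

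## C Counterexample Details

*Proof of Prop. 3.* The state is the previous action. A switch has context $u=(1,0)$ and reward $1$, and a repetition has context $v=(1,1)$ and reward $0$. Thus $\eta^*=1$. From either state, a policy either alternates or plays a single action throughout. In the second case we call the episode *constant*. Every episode is finite, so there are infinitely many episodes.

We claim that infinitely many of them are constant. Suppose not. Then the whole run contains a finite number $N$ of repetitions, and by time $t$ each action has been played with context $u$ at least $t/2-O(1)$ times. Hence $\|u\|_{V_{t,a}^{-1}}^2=O(1/t)$. On the other hand, Cauchy–Schwarz with $q=(0,1)$ gives

$$1=(q^{\mathsf T}v)^2\le\|q\|_{V_{t,a}}^2\|v\|_{V_{t,a}^{-1}}^2\le(\lambda+N)\|v\|_{V_{t,a}^{-1}}^2.$$

The estimates $\widehat\theta_{t,a}=(I-\lambda V_{t,a}^{-1})\theta_a^*$ are bounded, and $c_{t,a}=\Theta(\sqrt{\log t})$. So the optimistic reward of a switch stays bounded, while that of a repetition tends to infinity. Alternation is eventually not optimal for $\widetilde r_t$, a contradiction.

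Now take a constant episode with action $a$ that begins after $t$ steps, $j\ge1$ of which played $a$. The requirement $j\ge1$ excludes at most two constant episodes. By count doubling, the episode ends at time $T=t+j$.

Let $Q$ be the reward of the first $t$ steps. Clearly $Q\le t$. Also $Q\le2j+1$, since every switch either enters or leaves $a$. Therefore

$$3Q\le2t+2j+1=2T+1.$$

The episode itself earns at most $1$, so $\Delta(T)\ge T-Q-1\ge(T-4)/3$. $\square$

*Proof of Prop. 4.* Take $K=2$, $w=100$, $\alpha=1$ and no noise. Let $P$ be the set of possible recencies, that is, the subset sums of $1,\frac12,\dots,\frac1{100}$, and let $N=|P|$. Distinct sets of primes have distinct sums of reciprocals: clear denominators and reduce modulo a prime that lies in only one of the sets. There are 25 primes below 100, so $2^{25}\le N\le2^{100}$. Set $d=N-1$ and $T=N$.

For each pair $(a,p)\in\{1,2\}\times P$, polynomial interpolation gives an instance with reward $1$ when $a$ is played at recency $p$, and reward $0$ otherwise. Choose $B$ to bound the parameters of all $2N$ instances. Each instance has $\eta^*\ge1/101$, since a rewarded step can be followed by $w$ steps that return to the same state.

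Put $R=\sqrt\lambda$. As $\lambda\to0$, the second term of Eq. 2 is $O(\sqrt\lambda\log(1/\lambda))$, uniformly over runs. Fix $\lambda$ so that this term is at most $1$. The right side of Eq. 2 is then at most

$$200\log_2(4N)+1\le20401.$$

Run any algorithm for $T$ steps with all rewards equal to zero. It visits at most $N$ of the $2N$ pairs, so some fixed pair is missed with probability at least $1/2$. On the instance belonging to that pair, the observations are the same until the pair is visited. With probability at least $1/2$ the algorithm therefore earns nothing, and

$$\Delta(T)\ge\frac{2^{25}}{101}>20401.\qquad\square$$
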